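# Pathwise adjoint DSMC with finite variance: a classification of separable collision kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint DSMC method computes gradients for Boltzmann-constrained optimization by differentiating a particle simulation with its random numbers held fixed. It was derived for isotropic scattering at a constant rate. We ask for which collision kernels the spatially homogeneous simulation has a weakly differentiable implementation whose gradient has finite variance. We give explicit necessary and sufficient conditions on an arbitrary angular law, both for a constant collision rate and for a bounded, regular, monotone one. For Maxwell molecules the obstruction is topological, and we compute the least mean-square amplification per collision up to a logarithmic error. For kernels that are nonincreasing in the angle, we construct collisions with orthogonal Jacobians. For hard spheres with a capped rate, finite variance is impossible. Nevertheless, an explicit method without a score function is unbiased for the particle objective and, on a fixed time grid, converges in mean at every rate $N^{-1/2+\varepsilon}$.

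## 1. Introduction

Design and inverse problems for rarefied gases require gradients of functionals of the Boltzmann equation with respect to many parameters. The forward problem is usually solved by the direct simulation Monte Carlo (DSMC) method [1]. Caflisch, Silantyev and Yang [2] showed that one backward sweep through the recorded collisions gives the entire gradient. Their method is pathwise: it returns the exact derivative of the simulated objective for the chosen random numbers.

The derivation in [2] assumes a constant kernel, so that the outgoing direction of a collision can be drawn without looking at the velocities. The authors expected angular dependence to be an easy extension, and suggested handling a variable rate by a scheme with a constant collision rate. The sequel [3] treats angular dependence by an extra Jacobian term and a variable rate by a score function; see also [4, 5]. However, one kernel can be sampled in many ways, which give the same forward statistics and different derivatives. This raises a question. *For which kernels can the collisions be sampled so that the pathwise gradient has finite variance?*

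Our main contribution is the answer for separable kernels. Let $\nu$ be the law of the scattering angle, folded into $[0,\pi/2]$. Let $p$ be the density of its absolutely continuous part, and let $\bar\nu(\theta)=\nu((\theta,\pi/2])$. With $1/0=\infty$, set

$$
R(s,t)=\int_s^t\frac{d\theta}{p(\theta)},\qquad K(t)=\int_0^t\log\big(1+R(s,t)\big)\sin 2s\,ds,
$$

$$
I(\nu)=\int K\,d\nu,\qquad H_a(\nu)=\int_{\{\bar\nu>0\}}\bar\nu^{\,a}\,p^{1-a}\,d\theta\quad(1<a\le2). \tag{1}
$$

We consider all implementations in which the outgoing direction is a weakly differentiable function of the relative velocity.

1. For Maxwell molecules, finite variance is attainable if and only if $I(\nu)<\infty$. The least factor by which a collision amplifies a transverse perturbation in mean square is $\frac14I(\nu)+O(\log(2+I(\nu)))$. In particular, removing all small deflections from a kernel makes finite variance impossible.
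2. For Maxwell molecules whose kernel is nonincreasing in the angle, the simulation can be made an orthogonal linear map of the initial velocities.
3. For a nonconstant rate satisfying (3) below, finite variance is attainable if and only if $H_2(\nu)<\infty$. This fails for every bounded angular kernel. If only $H_a(\nu)<\infty$, an explicit pathwise method converges in mean at rate $N^{1/a-1}$ on a fixed time grid. For capped hard spheres, every $a<2$ is allowed.

It is well known that three-dimensional collisions have no continuous parametrization by a scattering angle and an azimuth. Tanaka [6] avoided this difficulty by adjusting the azimuth for each pair of trajectories being compared; see also [7, 8]. A simulation with a fixed seed must couple all trajectories at once, so that device is unavailable to it. Markov kernels have been represented by continuous or smooth random maps under sufficient conditions on their supports and densities [9, 10, 11]. The least energy of a representation is the Lagrangian lifting studied by Lavenant [12]. We know of no earlier necessary and sufficient condition for it to be finite for scattering kernels.

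Our lower bound for Maxwell molecules uses the vortex-ball argument of Jerrard [13] and Sandier [14], developed on surfaces in [15]. Our sampler for a variable rate adapts the idea of Fournier and Guérin [16] of moving the velocity dependence from the rate into the angle.

The impossibility results concern derivatives of weakly differentiable samplers. They do not cover score-function estimators, or backward rules that are not such derivatives, for example the infinitesimal form of the coupling in [8].

Section 2 reviews the equation and formulates a collision as a random map. Section 3 treats Maxwell molecules, and Section 4 treats a variable rate. Section 5 relates the regularity of a sampler to the error of the gradient. Examples and a conclusion follow in Sections 6 and 7, and the appendix proves the vortex estimate.

## 2. Boltzmann equation and the adjoint DSMC method

This section fixes the kernels, the implementations and the gradient estimator.

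### 2.1. Boltzmann equation

We consider $\partial_tf=Q(f,f)$ for $v\in\mathbb R^3$. Write the relative velocity of a pair as $u=v-v_1=g\alpha$, with $g>0$ and $\alpha\in\mathcal S^2$. A collision produces

$$
v'=\tfrac12(v+v_1)+\tfrac12g\sigma,\qquad v_1'=\tfrac12(v+v_1)-\tfrac12g\sigma. \tag{2}
$$

Replacing $\sigma$ by $-\sigma$ only exchanges the particles. We therefore define the scattering angle as $\theta=\arccos|\sigma\cdot\alpha|\in[0,\pi/2]$, and leave the sign of $\sigma$ to the implementation.

The kernel is $\mu\lambda(g)\,\nu(d\theta)\,d\varphi/2\pi$. Here $\varphi$ is the azimuth, $\nu$ is any probability measure on $[0,\pi/2]$, $\mu$ is the rate of virtual collisions, and $\lambda$ is the acceptance probability. A selected pair is deflected by an angle with law

$$
\nu_g=\lambda(g)\,\nu+(1-\lambda(g))\,\delta_0 .
$$

In the *Maxwell case*, $\lambda\equiv1$. In the *variable rate case* we assume that

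$$
\lambda\in C^1(0,\infty)\text{ is monotone and nonconstant},\qquad 0<\lambda\le\tfrac23,\qquad \sup_g|g\lambda'/\lambda|<\infty. \tag{3}
$$

This includes the rates $g^\beta$, $\beta\ne0$, once they are smoothly capped. The bound $2/3$ can be arranged by increasing $\mu$.

Throughout, $\mathcal N$ is a Lebesgue-null Borel set that contains $0$ and carries the singular part of $\nu$.

### 2.2. Random map formulation for collisions

A *sampler* is a jointly measurable random map $F:\mathbb R^3\setminus\{0\}\to\mathcal S^2$ with the following property. For every $u$, the direction $\sigma=F(u)$ has, up to sign, a scattering angle with law $\nu_g$ and an independent uniform azimuth. We call a sampler

- *weakly differentiable* if $F\in W^{1,1}_{\rm loc}$ almost surely;
- *of finite energy* if, in addition, $\mathbb E|\nabla F|^2$ is locally integrable;
- *isotropic* if $O^{-1}F(O\,\cdot)$ has the law of $F$ for each rotation $O$;
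- *$a$-regular*, for $1<a\le2$, if it is isotropic, is almost surely differentiable at each fixed $u$, and satisfies

$$
\big(\mathbb E\,\big|\,|u|F(u)-|\tilde u|F(\tilde u)\big|^a\big)^{1/a}\le\Lambda|u-\tilde u|\quad\text{for some }\Lambda\text{ and all }u,\tilde u. \tag{4}
$$

By the difference quotient characterization of Sobolev spaces, an $a$-regular sampler is weakly differentiable, and a $2$-regular one has finite energy.

Our general constructions use one family of maps. Given an axis $n\in\mathcal S^2$, let $\vartheta$ be the angle between $n$ and $\alpha$. For a profile $\theta=\theta(\vartheta,g)$, set

$$
F(u)=\cos\theta\;\alpha+\sin\theta\,\frac{n\times\alpha}{|n\times\alpha|}. \tag{5}
$$

Differentiation in spherical coordinates about $n$ gives

$$
|\nabla_\alpha F|^2=1+\cos^2\theta+(\partial_\vartheta\theta)^2+\sin^2\theta\cot^2\vartheta,\qquad|\partial_gF|=|\partial_g\theta|. \tag{6}
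$$

If $n$ is uniform and the profile is drawn independently of $n$, then $F$ is isotropic. It is then a sampler as soon as $\theta$ has law $\nu_g$.

### 2.3. The forward and adjoint DSMC methods

We use the Nanbu–Babovsky scheme with $N$ particles and $M\ge1$ time steps, where $0<\mu\Delta t<1$. Each step selects $N_c/2=\lceil N\mu\Delta t/2\rceil$ disjoint ordered pairs uniformly. Each pair collides by (2), using an independent copy of $F$. We take $N$ large enough that $N_c\le N-2$.

If $\alpha$ is uniform, so is the line through $F(g\alpha)$. Hence the joint law of the particles remains absolutely continuous if it is so initially.

The initial velocities depend on a parameter $m$, and the objective is $\mathcal J_N(m)=N^{-1}\sum_ir(v_{M,i})$. The Jacobian of a collision is

$$
A=\frac12\begin{pmatrix}\mathrm{Id}+D&\mathrm{Id}-D\\ \mathrm{Id}-D&\mathrm{Id}+D\end{pmatrix},\qquad D=\sigma\alpha^T+g\nabla F(u). \tag{7}
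$$

The adjoint method starts from $\gamma_{M,i}=-\nabla r(v_{M,i})$ and applies $A^T$ to each colliding pair in reverse order. It returns

$$
G_N=-\frac1N\sum_i\gamma_{0,i}\cdot\partial_mv_{0,i},
$$

which is $\partial_m\mathcal J_N$ evaluated by the chain rule. The method of [2] is the case $\nabla F=0$.

We call a problem *admissible* under the following conditions:

- $r$ is $C^1$, and its gradient has polynomial growth.
- The $v_{0,i}(m)$ are i.i.d. $C^1$ curves on a parameter interval, with a density for each $m$.
- $Z_i=\sup_m(|v_{0,i}|+|\partial_mv_{0,i}|)$ has moments of all orders.

Vector parameters and objectives are treated one component at a time.

## 3. Samplers for Maxwell molecules

Here $\lambda\equiv1$, and we first consider samplers that depend only on $\alpha$. We express their amplification factor as a Dirichlet energy, bound that energy from below, and construct a sampler that nearly attains the bound. Brackets $\langle\cdot\rangle$ denote the average over $\mathcal S^2$, and $C$ denotes absolute constants.

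### 3.1. The amplification factor as a Dirichlet energy

Define

$$
\kappa(F)=\sup_{\alpha\ne\tilde\alpha}\frac{\mathbb E|F(\alpha)-F(\tilde\alpha)|^2}{|\alpha-\tilde\alpha|^2},\qquad\kappa(\nu)=\inf_F\kappa(F).
$$

No regularity is required of the samplers in this infimum. Let $\mathcal E(F)=\langle|\nabla_\alpha F|^2\rangle$, with the value $\infty$ if $F\notin W^{1,2}$. We claim that

$$
\kappa(F)\ge\tfrac12\mathbb E\,\mathcal E(F),\quad\text{with equality if }F\text{ is isotropic}. \tag{8}
$$

Let $F_j$ be the component of $F$ in the spherical harmonics of degree $j$, so that $\mathcal E(F)=\sum_jj(j+1)\langle|F_j|^2\rangle$. By the Funk–Hecke formula, the average of the quotient in $\kappa(F)$ over the pairs with $\alpha\cdot\tilde\alpha=x$ is

$$
\sum_j\mathbb E\langle|F_j|^2\rangle\,\frac{1-P_j(x)}{1-x},
$$

where $P_j$ is the Legendre polynomial. Each fraction lies in $[0,j(j+1)/2]$ and tends to the right endpoint as $x\to1$. Fatou's lemma gives the inequality. For isotropic $F$, the quotient depends only on $x$, which gives equality.

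Now let $F$ be isotropic with $\kappa(F)<\infty$, and almost surely differentiable at each fixed point. The identity

$$
|g\sigma-\tilde g\tilde\sigma|^2=(g-\tilde g)^2+g\tilde g|\sigma-\tilde\sigma|^2 \tag{9}
$$

shows that $F$ is $2$-regular. Isotropy also gives $\mathbb E[D^TD]=\alpha\alpha^T+\kappa(F)(\mathrm{Id}-\alpha\alpha^T)$. Thus $\kappa(F)$ is the mean-square amplification of a perturbation transverse to $u$.

### 3.2. Derivation of the lower bound

**Step 1: splitting the energy.** Let $F:\mathcal S^2\to\mathcal S^2$ be smooth and deterministic. Write $F=c\alpha+X$ with $X$ tangent. Then $\theta=\arccos|c|$ is Lipschitz, and on $\{\theta>0\}$ we have $X=\sin\theta\,e$ for a smooth unit tangent field $e$. Using covariant derivatives for tangent fields,

$$
|\nabla_\alpha F|^2=|\nabla c-X|^2+|\nabla X|^2+2c\operatorname{div}X+2c^2 .
$$

Integration by parts yields

$$
\mathcal E(F)=\big\langle|\nabla c|^2+|\nabla X|^2+1+c^2-4X\cdot\nabla c\big\rangle .
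$$

Almost everywhere on $\{\theta>0\}$, the first two terms add up to $|\nabla\theta|^2+\sin^2\theta|\nabla e|^2$. Also, $4|X\cdot\nabla c|\le4|\nabla\theta|\le\frac12|\nabla\theta|^2+8$. Put

$$
B=\langle|\nabla\theta|^2\rangle,\qquad V_s=\langle|\nabla e|^2\,\mathbf 1_{\theta>s}\rangle .
$$

Since $\sin^2\theta=\int_0^\theta\sin2s\,ds$, we obtain

$$
\frac B2+\int_0^{\pi/2}V_s\sin2s\,ds\le\mathcal E(F)+7. \tag{10}
$$

**Step 2: level curves cannot be short.** Let $\tau\in(s,\pi/2)$ be a regular value of $\theta$, and let $\ell(\tau)$ be the length of $\{\theta=\tau\}$. We claim that

$$
\ell(\tau)\ge e^{-V_s}\langle\mathbf 1_{\theta>\tau}\rangle. \tag{11}
$$

This is clear if $\ell(\tau)\ge2$. Otherwise, take any $\rho\in(\ell(\tau)/2,1)$. The level set is a finite union of closed curves, so it is covered by finitely many closed geodesic discs whose radii sum to $\rho$. Two intersecting discs lie in a disc whose radius is the sum of theirs. After merging, we may therefore assume that the discs are disjoint.

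Their complement is connected, so $\theta-\tau$ has constant sign on it. If the sign is negative, then $\{\theta>\tau\}$ lies in the discs, and $\langle\mathbf 1_{\theta>\tau}\rangle\le\rho^2/4$. If it is positive, then $e$ is a unit field on the complement, and Lemma A gives $V_s\ge\log(1/\rho)-\frac12$. In both cases $2\rho\ge e^{-V_s}\langle\mathbf 1_{\theta>\tau}\rangle$. Letting $\rho\downarrow\ell(\tau)/2$ proves (11).

**Step 3: an inequality for a single map.** For a continuous $w\ge0$ on $[0,\pi/2]^2$, set

$$
\Psi_s(t)=\int_s^{\max(s,t)}w(s,\tau)\,d\tau,\qquad Y_s=\langle w(s,\theta)^2\rangle .
$$

By Sard's theorem, (11), the coarea formula and the Cauchy–Schwarz inequality,

$$
\langle\Psi_s(\theta)\rangle=\int_s^{\pi/2}w(s,\tau)\langle\mathbf 1_{\theta>\tau}\rangle\,d\tau\le e^{V_s}\int_s^{\pi/2}w(s,\tau)\ell(\tau)\,d\tau\le4\pi e^{V_s}\sqrt{BY_s}.
$$

Jensen's inequality and $(1+xy)^2\le(1+x^2)(1+y^2)$ then give

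$$
\langle\log(1+\Psi_s(\theta))\rangle\le V_s+\tfrac12B+\tfrac12\log(1+16\pi^2Y_s).
$$

We integrate against the probability measure $\sin2s\,ds$ and use (10):

$$
\int_0^{\pi/2}\Big[\langle\log(1+\Psi_s(\theta))\rangle-\tfrac12\log(1+16\pi^2Y_s)\Big]\sin2s\,ds\le\mathcal E(F)+7. \tag{12}
$$

Smooth maps are dense in $W^{1,2}(\mathcal S^2;\mathcal S^2)$, by Schoen and Uhlenbeck [17]. Both sides of (12) are continuous in that space, so (12) holds for all its elements. For fixed $F$, the inequality survives bounded pointwise limits in $w$. Hence it holds for every bounded Borel $w\ge0$.

**Step 4: averaging over the seed.** Let $F$ be a sampler with $\mathbb E\mathcal E(F)<\infty$. Fix $\eta\in(0,\frac14]$ and $\delta>0$. Define $R_\delta$ and $I_\delta$ by replacing $p$ with $p+\delta$ in $R$, leaving $\nu$ unchanged. Choose

$$
w(s,t)=\Big(\frac12-\eta\Big)\frac{(1+R_\delta(s,t))^{-1/2-\eta}}{p(t)+\delta}\quad\text{for }t>s,\ t\notin\mathcal N,
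$$

and $w=0$ otherwise. Then $1+\Psi_s(t)=(1+R_\delta(s,t))^{1/2-\eta}$ for $t>s$. Since $\theta$ has law $\nu$ at every point,

$$
\mathbb EY_s=\int w(s,t)^2\,\nu(dt)\le\frac14\int_0^\infty(1+x)^{-1-2\eta}\,dx=\frac1{8\eta}.
$$

Take expectations in (12), apply Jensen's inequality to the second term, and let $\delta\downarrow0$. Since $I_\delta\uparrow I(\nu)$,

$$
\Big(\frac12-\eta\Big)I(\nu)\le\mathbb E\mathcal E(F)+7+\frac12\log\Big(1+\frac{2\pi^2}\eta\Big). \tag{13}
$$

### 3.3. A nearly optimal sampler

Assume $I(\nu)<\infty$ and fix $\eta\in(0,\frac14]$. For each angle $t$, we build a map that deflects by $t$ except near the poles $\pm n$, where the deflection falls to zero. We then mix these maps so as to recover $\nu$ exactly.

**The profile.** Let $t>0$ satisfy $K(t)<\infty$. Then $R(s,t)<\infty$ for all $s\in(0,t)$. On $(0,t]$, define

$$
h(s)=\eta\,(1+R(s,t))^{-1-\eta},\qquad\Phi_t(s)=\eta\int_0^s\min(p,h).
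$$

The function $h$ is nondecreasing, and $\Phi_t'>0$ almost everywhere. The inverse $\Theta_t$ of $\Phi_t$ is therefore absolutely continuous. Extend it by the constant $t$ on $[\Phi_t(t),1]$.

Let $F_t$ be the map (5) with $\theta=\Theta_t(z)$, where $z=1-|\cos\vartheta|$ is uniform on $[0,1]$. Its angle has law

$$
c_t+(1-\Phi_t(t))\,\delta_t,\qquad\text{where }c_t=\Phi_t'(s)\mathbf 1_{s<t}\,ds\le\eta\nu. \tag{14}
$$

We have $\sin^2\vartheta\le2z$ and $\cot^2\vartheta\le1/(2z)$. Thus (6) gives

$$
\begin{aligned}
\tfrac12\mathcal E(F_t)&\le1+\int_0^1z\,\Theta_t'(z)^2\,dz+\frac14\int_0^1\sin^2\Theta_t(z)\,\frac{dz}z\\
&=1+\int_0^t\frac{\Phi_t}{\Phi_t'}\,ds+\frac14\int_0^t\log\frac1{\Phi_t(s)}\,\sin2s\,ds .
\end{aligned}\tag{15}
$$

The poles have zero capacity, so $F_t\in W^{1,2}$ when these integrals are finite.

For the first integral, $\Phi_t(s)\le\eta s\,h(s)$ implies $\Phi_t/\Phi_t'\le s(1+h/p)$. Since $\int_0^th/p\le1$, that integral is less than $3$.

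For the second, put $s'=(1-\eta)s$. By the Cauchy–Schwarz inequality,

$$
\Phi_t(s)\ge\frac{\eta\,(s-s')^2}{\int_{s'}^s(1/p+1/h)}\ge\frac{\eta^3s^2}{3\,(1+R(s',t))^{1+\eta}} .
$$

Concavity gives $\sin2s\le(1-\eta)^{-1}\sin2s'$. Changing variables from $s$ to $s'$ in (15), we find

$$
\tfrac12\mathcal E(F_t)\le\frac{1+\eta}{4(1-\eta)^2}K(t)+\frac34\log\frac1\eta+C. \tag{16}
$$

For $t=0$, take $F_0(\alpha)=\alpha$. Set $\Phi_t=0$ and $c_t=0$ for $t=0$ and on the $\nu$-null set where $K=\infty$.

**The mixture.** On the set of measures $0\le\hat\nu\le\nu/(1-\eta)$, consider the map

$$
(\mathcal T\hat\nu)(dt)=\frac1{1-\Phi_t(t)}\Big(\nu-\int c_\tau\,\hat\nu(d\tau)\Big)(dt).
$$

By (14), $\Phi_t(t)\le\eta$ and $\int c_\tau\,\hat\nu(d\tau)\le\nu/3$. Hence $\mathcal T$ preserves this set. It also contracts total variation by the factor $\eta/(1-\eta)\le\frac13$. Its fixed point satisfies

$$
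\int\big[c_t+(1-\Phi_t(t))\delta_t\big]\,\hat\nu(dt)=\nu ,
$$

and comparing total masses shows that $\hat\nu$ is a probability measure.

Draw $t$ from $\hat\nu$, draw $n$ independently and uniformly, and put $F=F_t$. This is an isotropic sampler for $\nu$. It is almost surely differentiable at each fixed point, because $\Theta_t$ is differentiable almost everywhere. From (8) and (16),

$$
\kappa(F)\le\frac{1+\eta}{4(1-\eta)^3}I(\nu)+\frac34\log\frac1\eta+C. \tag{17}
$$

### 3.4. Summary for Maxwell molecules

**Theorem 1.** *Let $\lambda\equiv1$, and let $\nu$ be any probability measure on $[0,\pi/2]$.*

*(i) If $I(\nu)=\infty$, then $\kappa(\nu)=\infty$, and no sampler has finite energy.*

*(ii) If $I(\nu)<\infty$, there is a $2$-regular sampler. Moreover, with an absolute constant $C$,*

$$
\big|\kappa(\nu)-\tfrac14I(\nu)\big|\le C\log\big(2+I(\nu)\big).
$$

*Proof.* A sampler of finite energy, even one that depends on $g$, satisfies $\mathbb E\mathcal E(F(g\,\cdot))<\infty$ for almost every $g$. Thus (i) follows from (8) and (13). For (ii), the sampler of Section 3.3 is $2$-regular by (9). Take $\eta=1/(4+I(\nu))$ in (13) and (17), and use (8). ∎

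**Remark 1.** The customary implementation draws $\theta$ and $\varphi$ first, and then places $\sigma$ in a frame attached to $\alpha$ [1]. Given $\theta=t>0$, this is a sampler for $\delta_t$, and $I(\delta_t)=\infty$. It therefore fails to have finite energy for every frame and every $\nu\ne\delta_0$. The scattering angle itself must vary with $\alpha$.

### 3.5. Collisions by random rotations

For forward-peaked kernels there is a simpler sampler. In this construction only, $\theta\in(0,\pi)$ is the unfolded angle, and $q(\theta)$ is its probability density with respect to surface measure. Assume that $q$ is nonincreasing.

The variable $\sin^2(\theta/2)$ then has a nonincreasing density on $[0,1]$. Such a density is a mixture of uniform densities on intervals $[0,Y]$, for a random $Y\in(0,1]$. This is Khinchine's representation.

> **Algorithm 1: collision by a random rotation.**
> 1. Draw $Y$. Independently, let $x\in\mathbb R^3$ consist of three coordinates of a uniform point of $\mathcal S^3$.
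> 2. Let $O$ be the rotation about $x$ through the angle $2\arcsin(\sqrt Y|x|)$.
> 3. Set $\sigma=O\alpha$ in (2).

The chord from $\alpha$ to $O\alpha$ has length $2\sqrt Y|x\times\alpha|$. Hence $\sin^2(\theta/2)=Y|x\times\alpha|^2$. The variable $|x\times\alpha|^2$ is a sum of two squared coordinates on $\mathcal S^3$, so it is uniform on $[0,1]$. The angle therefore has the required law, and the azimuth is uniform by isotropy.

The correspondence between isotropic random rotations and zonal densities is classical in texture analysis; see [18]. Its consequence for DSMC is the following.

**Theorem 2.** *For Maxwell molecules with nonincreasing $q$, Algorithm 1 is a $2$-regular sampler with $\kappa(F)=1$. Its Jacobians (7) are orthogonal and independent of the velocities, so $\sum_i|\gamma_{k,i}|^2$ is constant in $k$. If $q$ vanishes for $\theta>\theta_1$, where $\theta_1<\pi/2$, then $\kappa(\nu)=1$, so this sampler is optimal.*

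*Proof.* The first assertions follow from $gF(u)=Ou$, which gives $D=O$.

For the last one, let $F\in W^{1,2}(\mathcal S^2;\mathcal S^2)$ satisfy $|F\cdot\alpha|\ge\cos\theta_1$. A Sobolev function on the sphere cannot skip an interval, so $F\cdot\alpha$ has constant sign, say positive. The average of the Jacobian determinant is continuous in $W^{1,2}$, and is an integer by [17]. Normalizing $(1-s)F+s\alpha$ gives a continuous path from $F$ to the identity, so that integer is $1$. Since $|\nabla_\alpha F|^2$ is at least twice the determinant, $\mathcal E(F)\ge2$. Now apply (8). ∎

**Remark 2.** The matrix $A$ of [2] has $D=\sigma\alpha^T$ and hence rank four. The relation $A^T=A^{-1}$ stated there holds on the colliding velocities, but not on arbitrary vectors. This does not affect the backward recursion in [2]. With Algorithm 1 the relation is a matrix identity, and the backward collisions can be rebuilt from the random numbers alone.

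## 4. Samplers for a velocity-dependent collision rate

We now assume (3). As $g$ changes, a differentiable sampler must turn a null collision into a real one by passing through small angles. We compute the least cost of doing so and then attain it.

### 4.1. Derivation of the lower bound

Let $F$ have finite energy. Since $\theta$ is the geodesic distance from $F(u)$ to $\{\pm\alpha\}$, we have $|\partial_g\theta|\le|\partial_gF|$. For continuous $w$,

$$
\mathbb E\int_0^{\theta(u)}w=\lambda(g)\int_0^{\pi/2}w\,\bar\nu\,d\theta .
$$

Weak differentiation in $g$ gives, for almost every $u$,

$$
\mathbb E\big[w(\theta)\,\partial_g\theta\big]=\lambda'(g)\int_0^{\pi/2}w\,\bar\nu\,d\theta. \tag{18}
$$

Using a countable dense family of $w$, we may choose the exceptional set independently of $w$. Both sides integrate $w$ against finite signed measures, so (18) extends to bounded Borel $w$.

Take $w=\bar\nu/(p+\delta)$ off $\mathcal N$, and $w=0$ on $\mathcal N$. Then $\mathbb E\,w(\theta)^2\le\lambda\int w\bar\nu\,d\theta$. Apply the Cauchy–Schwarz inequality to (18) and let $\delta\downarrow0$:

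$$
\mathbb E|\partial_gF(u)|^2\ge\frac{\lambda'(g)^2}{\lambda(g)}H_2(\nu)\qquad\text{for almost every }u. \tag{19}
$$

This is the duality argument for the speed of a curve in Wasserstein space [19], applied to $g\mapsto\nu_g$. Since $\lambda'\neq0$ on some interval, finite energy forces $H_2(\nu)<\infty$.

### 4.2. A sampler without rejection

Let $\Theta(z)=\inf\{t\ge0:\bar\nu(t)\le z\}$ for $z>0$. This function vanishes for $z\ge1$, and it maps Lebesgue measure on $(0,1)$ to $\nu$.

> **Algorithm 2: differentiable collision with a variable rate.**
> 1. Draw $n$ uniformly on $\mathcal S^2$ and, independently, $U$ uniformly on $(0,1)$.
> 2. Set $z=\dfrac{2U}{3\lambda(g)\,|n\times\alpha|^2}$ and $\theta=\Theta(z)$.
> 3. Define $\sigma$ by (5) and apply (2).

The factor $|n\times\alpha|^2$ switches the collision off near the poles, where the direction in (5) is singular.

Since $\lambda\le\frac23$, the law of $(z,n)$ restricted to $\{z<1\}$ is

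$$
\lambda(g)\,dz\otimes\tfrac32\sin^2\vartheta\,\frac{dn}{4\pi}. \tag{20}
$$

The second factor is a probability measure. Hence $\theta$ has law $\nu_g$, and Algorithm 2 is an isotropic sampler.

Suppose that $H_a(\nu)<\infty$. Then $p>0$ almost everywhere on $\{\bar\nu>0\}$. Let $\phi=1/p$ on $\{p>0\}\setminus\mathcal N$, and $\phi=0$ elsewhere. For $0<z<1$, the integrals of $\phi\,d\nu$ over $[0,\Theta(z))$ and over $[0,\Theta(z)]$ both equal $\Theta(z)$. As $\Theta$ is nonincreasing, it follows that

$$
\Theta(z)=\int_z^1\phi(\Theta(y))\,dy .
$$

Thus $\Theta$ is absolutely continuous. Moreover, $z=\bar\nu(\Theta(z))$ unless $\Theta(z)$ is an atom of $\nu$. Therefore

$$
\int_0^1|z\Theta'(z)|^a\,dz=\int\bar\nu^{\,a}\phi^a\,d\nu=H_a(\nu). \tag{21}
$$

For fixed $u$, the variable $z$ has a density. So $F$ is almost surely differentiable at $u$, with

$$
\partial_g\theta=-z\Theta'(z)\,\lambda'/\lambda,\qquad\partial_\vartheta\theta=-2z\Theta'(z)\cot\vartheta .
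$$

The mean of $\cot^2\vartheta$ under the second factor in (20) is $\frac12$. By (6), (20) and (21),

$$
\mathbb E|\partial_gF|^a=\lambda\,|\lambda'/\lambda|^aH_a(\nu),\qquad\mathbb E|\nabla_\alpha F|^a\le C\big(1+H_a(\nu)\big). \tag{22}
$$

Together with (3), this bounds the $L^a$ norm of $\nabla_u(gF)$ uniformly in $u$.

To deduce (4), join $u$ to $\tilde u$ by a radial segment and a great-circle arc on the smaller sphere. By (9), this path has length at most $(1+\pi/2)|u-\tilde u|$. Almost surely it avoids the axis $n$, and $z$ is piecewise monotone and $C^1$ along it. Hence $gF$ is absolutely continuous along the path, and Minkowski's inequality gives (4).

### 4.3. Summary for a variable rate

Combining (19) and (22), we have proved the following.

**Theorem 3.** *Assume (3), and let $\nu$ be any probability measure on $[0,\pi/2]$.*

*(i) If $H_a(\nu)<\infty$ for some $a\in(1,2]$, then Algorithm 2 is $a$-regular.*

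*(ii) A sampler of finite energy exists if and only if $H_2(\nu)<\infty$. Every such sampler satisfies (19), and Algorithm 2 attains equality.*

## 5. Relationship between the sampler and the gradient estimator

We first show that finite variance requires finite energy. We then show that regularity gives unbiasedness and a convergence rate.

### 5.1. Finite variance requires finite energy

**Proposition 1.** *Let $F$ be weakly differentiable. Take $r(v)=v\otimes v$ and $v_{0,i}=m\zeta_i$, where the $\zeta_i$ are independent standard Gaussian vectors and $m\in\mathbb R^{3\times3}$. If all components of $G_N$ have finite variance at $m=\mathrm{Id}$, for some $N$ and $M$, then $F$ has finite energy.*

*Proof.* Condition on particles $1$ and $2$ forming an ordered pair in the first step and not being selected again. This event has positive probability, since $N_c\le N-2$. Their contribution to $NG_N$ is then independent of the rest. A sum of two independent variables is square integrable only if both are. Hence the $m$-derivative of

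$$
v'\otimes v'+v_1'\otimes v_1'=\tfrac12(v+v_1)\otimes(v+v_1)+\tfrac12g^2\,F\otimes F
$$

is square integrable.

The terms in which $F$ is not differentiated are bounded by polynomials in $\zeta_1,\zeta_2$. For the remaining term,

$$
\sum_{j,k}|\partial_{m_{jk}}(F\otimes F)|^2=2g^2|\nabla F|^2 .
$$

Thus $\mathbb E[g^6|\nabla F(u)|^2]<\infty$ for the Gaussian vector $u=\zeta_1-\zeta_2$. Its density is bounded below on compact sets, which proves the claim. ∎

### 5.2. Unbiasedness and convergence

Let $f_{k+1}=f_k+\Delta t\,Q(f_k,f_k)$, where $f_0$ is the law of $v_{0,1}(m)$. Put $J(m)=\int r\,df_M$. The next proof uses the classical comparison of collision histories with trees; see [20].

**Proposition 2.** *For an $a$-regular sampler and an admissible problem, $G_N\in L^a$ and*

$$
\mathbb EG_N=\partial_m\mathbb E\mathcal J_N,\qquad\mathbb E|G_N-J'(m)|\le CN^{1/a-1}.
$$

*If $a=2$, then also $\mathbb E|G_N-J'(m)|^2\le C/N$. Here $C$ depends on the sampler, the problem and the time grid, but not on $N$.*

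*Proof.* Trace particle $i$ backward in time, adding each collision partner to the set being traced. The resulting history involves at most $2^M$ initial particles, its ancestors.

Condition on all pairings and initial data. By (4) and induction, the $L^a$ norm of a difference quotient of $v_{M,i}(m)$ is at most $(1+\Lambda)^M\max_jZ_j$, where $j$ ranges over the ancestors. Energy conservation gives $|v_{M,i}|\le\sum_jZ_j$. After integrating over the initial data, the difference quotients of $r(v_{M,i})$ are therefore bounded in $L^a$, uniformly in the pairings.

For fixed $m$, all relative velocities are almost surely nonzero, and each collision is almost surely differentiable at its input. So the quotients converge to $X_i=\partial_mr(v_{M,i})$, and

$$
G_N=\frac1N\sum_iX_i,\qquad\mathbb E\big[|X_i|^a\,\big|\,\text{pairings}\big]\le C. \tag{23}
$$

Since $a>1$, the quotients are uniformly integrable. This proves unbiasedness.

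Next, trace particles $1$ and $2$ together. At each step at most $2^{M+1}$ particles are being traced. Up to an error $C/N$ in total variation, each of them is selected independently with probability $\mu\Delta t$, takes either position in its pair with equal probability, and meets a distinct new partner. Thus, up to relabelling, the two histories are within $C/N$ in total variation of two disjoint independent random trees.

By induction on the number of steps, the velocity at the root of such a tree has law $f_M$. Let $X$ be the $m$-derivative of $r$ at the root. The preceding argument applies to the tree and gives $\mathbb EX=J'(m)$ and $\mathbb E|X|^a\le C$.

For $b\ge1$, set $\chi(x)=x\mathbf 1_{|x|\le b}-\mathbb E[X\mathbf 1_{|X|\le b}]$. By (23), the conditional second moment of $\chi(X_i)$ is at most $Cb^{2-a}$. For two disjoint independent trees, $\chi(X_1)\chi(X_2)$ has mean zero. Hence $|\mathbb E\chi(X_1)\chi(X_2)|\le Cb^{2-a}/N$, and exchangeability gives

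$$
\mathbb E\Big|\frac1N\sum_i\chi(X_i)\Big|^2\le\frac{Cb^{2-a}}N .
$$

The discarded tails contribute at most $Cb^{1-a}$ to $\mathbb E|G_N-J'(m)|$. Choosing $b=N^{1/a}$ gives the stated rate. For $a=2$, the same argument without truncation gives the mean-square bound. ∎

### 5.3. The classification

Theorems 1 and 3 and Propositions 1 and 2 together answer the question of the introduction.

**Theorem 4.** *In the Maxwell case, or under (3), the following are equivalent.*

*(i) Some weakly differentiable sampler gives $G_N$ finite variance for every admissible problem.*

*(ii) Some weakly differentiable sampler gives $\mathbb E|G_N-J'(m)|^2=O(1/N)$ for every admissible problem on each fixed time grid.*

*(iii) $I(\nu)<\infty$ in the Maxwell case, or $H_2(\nu)<\infty$ in the variable rate case.*

## 6. Examples

### 6.1. Comparison of kernels

Let $\nu$ have density $p=2\pi q(\theta)\sin\theta$ on $[0,\pi/2]$. The table records whether a pathwise gradient with finite variance exists.

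| Folded angular kernel $q$ | Maxwell case | Variable rate |
|---|---|---|
| Between two positive constants | yes | no |
| Real analytic on $[0,\pi/2]$ | iff no zero in $(0,\pi/2)$ | no |
| Zero near $\theta=0$ | no | no |
| Proportional to $\exp(-\theta^{-k})$, $k>0$ | iff $k<2$ | no |
| Comparable to $\theta^{-\varepsilon}$, $0<\varepsilon<2$ | yes | yes |

These entries follow from (1). A bounded $q$ has $p\le C\theta$, so $H_2$ diverges at the origin. A zero of finite order at an endpoint contributes only an integrable logarithm to $I$. An interior zero of an analytic kernel makes $R(s,t)$ infinite whenever it separates $s$ from $t$. In the third row, $K$ is infinite on the support of $\nu$. In the fourth, $\log R(s,t)\sim s^{-k}$ as $s\to0$, and this is integrated against $\sin2s$. In the last row, $1/p$ is integrable.

Theorem 1 also measures the cost of softening a cutoff. Let $p=\delta$ on $(0,\theta_0)$, and let $p$ be constant on $(\theta_0,\pi/2)$. Then $I(\nu)=\sin^2\theta_0\log(1/\delta)+O(1)$ as $\delta\to0$. Consequently,

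$$
\kappa(\nu)=\tfrac14\sin^2\theta_0\,\log(1/\delta)+O\big(\log\log(1/\delta)\big).
$$

### 6.2. Hard spheres

Hard spheres scatter isotropically, so $p=\sin\theta$ and $\bar\nu=\cos\theta$. With a capped rate satisfying (3), Algorithm 2 becomes

$$
\sigma=z\,\alpha+\sqrt{1-z^2}\,\frac{n\times\alpha}{|n\times\alpha|},\qquad z=\min\Big(1,\frac{2U}{3\lambda(g)|n\times\alpha|^2}\Big).
$$

Up to exchanging the two particles, this has the same law as the usual acceptance–rejection step.

Here $H_a=\int_0^{\pi/2}\cos^a\theta\,\sin^{1-a}\theta\,d\theta$ is finite exactly when $a<2$. By Proposition 2, plain reverse differentiation of the simulation is unbiased for the gradient of the expected particle objective. On a fixed time grid, its mean absolute error is $O(N^{-1/2+\varepsilon})$ for every $\varepsilon>0$. By Theorem 3 and Proposition 1, no weakly differentiable sampler makes the variance finite for all second-moment sensitivities of Gaussian data.

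## 7. Conclusion

We have classified the separable kernels, with a constant rate or a rate satisfying (3), for which DSMC has a pathwise adjoint with finite variance. Two mechanisms can prevent it. At a constant rate, the topology of the sphere forces a vortex at which the deflection must pass through small angles, and the cost is logarithmic in $R$. At a variable rate, probability must also flow through small angles as the relative speed changes, and the cost is $H_2$. Algorithms 1 and 2 give explicit collisions for the main physical examples.

We have not tested these algorithms numerically, and the constants in Proposition 2 are not claimed to be uniform in the time grid. It remains open to characterize all kernels with $\kappa(\nu)\le1$, and to treat nonseparable kernels and spatial transport.

## Appendix A. The vortex estimate

The following is the ball-growth bound of [13, 14] in the form that we need.

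**Lemma A.** *Let finitely many disjoint closed geodesic discs in $\mathcal S^2$ have radii summing to $\rho\in(0,1)$. Every smooth unit tangent field $e$ on their complement $\Omega$ satisfies*

$$
\frac1{4\pi}\int_\Omega|\nabla e|^2\ge\log\frac1\rho-\frac12 .
$$

*Proof.* Increase all radii by a common factor, keeping the centres fixed. When discs touch, merge them as in Section 3.2 until the family is disjoint again. Continue until the sum $\varrho$ of the radii reaches $1$. There are finitely many mergers, and the swept annuli are disjoint subsets of $\Omega$.

At an intermediate stage, let the discs be $B_j$, with radii $r_j$. Let $d_j$ be the index of $e$ around $B_j$. The Poincaré–Hopf theorem gives $\sum_jd_j=2$. The connection form $\omega=\nabla e\cdot(\alpha\times e)$ satisfies $|\omega|=|\nabla e|$, and the Gauss–Bonnet theorem gives

$$
\int_{\partial B_j}\omega=2\pi d_j-|B_j| .
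$$

We have $|B_j|\le\pi r_j^2$ and $|\partial B_j|\le2\pi r_j$. For $d_j\ge1$, the Cauchy–Schwarz inequality therefore yields

$$
r_j\int_{\partial B_j}|\nabla e|^2\ge2\pi\big(d_j-\tfrac12r_j^2\big)^2\ge2\pi d_j(1-\varrho^2).
$$

The positive indices sum to at least $2$, and $dr_j=r_j\,d\varrho/\varrho$. Hence

$$
\int_\Omega|\nabla e|^2\ge4\pi\int_\rho^1(1-\varrho^2)\,\frac{d\varrho}\varrho\ge4\pi\Big(\log\frac1\rho-\frac12\Big).\qquad∎
$$

## References

[1] G. A. Bird, *Molecular Gas Dynamics and the Direct Simulation of Gas Flows*, Clarendon Press, 1994.

[2] R. Caflisch, D. Silantyev, Y. Yang, Adjoint DSMC for nonlinear Boltzmann equation constrained optimization, *J. Comput. Phys.* 439 (2021), 110404.

[3] Y. Yang, D. Silantyev, R. Caflisch, Adjoint DSMC for nonlinear spatially-homogeneous Boltzmann equation with a general collision model, arXiv:2207.11579.

[4] R. Caflisch, Y. Yang, Adjoint Monte Carlo method, arXiv:2401.08361.

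[5] R. Caflisch, L. Chen, Y. Yang, Adjoint DSMC method for spatially inhomogeneous Boltzmann equation with general boundary conditions, arXiv:2603.20946.

[6] H. Tanaka, Probabilistic treatment of the Boltzmann equation of Maxwellian molecules, *Z. Wahrsch. Verw. Gebiete* 46 (1978).

[7] N. Fournier, C. Mouhot, On the well-posedness of the spatially homogeneous Boltzmann equation with a moderate angular singularity, *Comm. Math. Phys.* 289 (2009).

[8] M. Rousset, A $N$-uniform quantitative Tanaka's theorem for the conservative Kac's $N$-particle system with Maxwell molecules, arXiv:1407.1965.

[9] R. M. Blumenthal, H. H. Corson, On continuous collections of measures, *Ann. Inst. Fourier* 20 (1970).

[10] A. Quas, On representations of Markov chains by random smooth maps, *Bull. London Math. Soc.* 23 (1991).

[11] J. Jost, M. Kell, C. S. Rodrigues, Representation of Markov chains by random maps: existence and regularity conditions, arXiv:1207.5003.

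[12] H. Lavenant, Lifting functionals defined on maps to measure-valued maps via optimal transport, arXiv:2309.02260.

[13] R. L. Jerrard, Lower bounds for generalized Ginzburg–Landau functionals, *SIAM J. Math. Anal.* 30 (1999).

[14] E. Sandier, Lower bounds for the energy of unit vector fields and applications, *J. Funct. Anal.* 152 (1998).

[15] R. Ignat, R. L. Jerrard, Renormalized energy between vortices in some Ginzburg–Landau models on 2-dimensional Riemannian manifolds, *Arch. Ration. Mech. Anal.* 239 (2021).

[16] N. Fournier, H. Guérin, On the uniqueness for the spatially homogeneous Boltzmann equation with a strong angular singularity, *J. Stat. Phys.* 131 (2008).

[17] R. Schoen, K. Uhlenbeck, Boundary regularity and the Dirichlet problem for harmonic maps, *J. Differential Geom.* 18 (1983).

[18] H. Schaeben, A simple standard orientation density function: the hyperspherical de la Vallée Poussin kernel, *Phys. Status Solidi B* 200 (1997).

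[19] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, Birkhäuser, 2005.

[20] C. Graham, S. Méléard, Stochastic particle approximations for generalized Boltzmann models and convergence estimates, *Ann. Probab.* 25 (1997).
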